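# The Price of Pairwise Independence in Kernel-Based Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel methods for Independent Component Analysis (ICA) minimise pairwise dependence, on the strength of Comon's theorem that pairwise independent outputs are separated. We determine how stable this theorem is. Among $m$ sources with bounded fourth moments, a source at Kolmogorov distance $\delta$ from the Gaussian has cross-talk at most $m^{O(1/\delta^2)}$ times the contrast based on the Hilbert-Schmidt Independence Criterion (HSIC), everywhere on the orthogonal group. For every $m\ge3$ this factor is optimal up to the constant in the exponent, and the obstruction applies to all pairwise criteria: a random rotation of suitable sources lies within $m^{-\Omega(1/\delta^2)}$ in total variation of a law with exactly pairwise independent coordinates. For identically distributed light-tailed sources whose first non-Gaussian cumulant has order $k$, the optimal factor is of order $m^{2\lceil k/2\rceil-4}$, and the contrast tolerates a fraction of outliers of order exactly $m^{1-\lceil k/2\rceil}$. Its stability is thus independent of dimension if and only if the skewness or the excess kurtosis is nonzero.

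**Index Terms**

Independent component analysis, Hilbert-Schmidt independence criterion, pairwise independence, stability of characterisations, breakdown point.

## I. INTRODUCTION

Independent Component Analysis (ICA) seeks to undo an unknown linear mixing of $m$ independent sources. Its basic identifiability result is Theorem 11 of Comon [1], a consequence of the Darmois–Skitovich theorem [2]: if at most one source is Gaussian, a rotation of the sources with *pairwise* independent coordinates is a signed permutation. Kernel approaches depend on this pairwise form. The contrasts of [3] and [4], and the summed Hilbert-Schmidt Independence Criterion (HSIC) [5], all vanish as soon as the outputs are pairwise independent.

Shen, Jegelka and Gretton [6] developed FastKICA in order to apply the HSIC-based contrast to many sources. They remark that pairwise and mutual criteria need not perform alike on finite samples, propose pairwise tests for validating a solution, and ask how the bandwidth should be chosen. Their experiments on outliers, and on Gaussians perturbed at high frequency, use two sources, for which the two notions of independence coincide. Stögbauer *et al.* [7] had found empirically that the sum of pairwise mutual informations is a poor contrast. One question underlies all these observations: how small must pairwise dependence be before it guarantees separation?

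Stability of Gaussian characterisations has a long history, surveyed in [8, Section I]. Sapogov obtained the sharp logarithmic rate for Cramér's theorem. Gabovich obtained an iterated-logarithmic rate for a vector form of the Darmois–Skitovich theorem. For the sum and difference of two variables, Klebanov and Yanushkevichius obtained a linear rate, which [8] extends to vectors. Recent stability theorems for the Brascamp–Lieb and entropy power inequalities [9], [10] bear on mutual independence, and do not yield bounds in terms of pairwise dependence. Within ICA, a sample size linear in $m$ suffices when the excess kurtoses are bounded away from zero [11], and identifiability has been extended to pairwise mean independence [12]. We know of no quantitative form of Comon's theorem with optimal dependence on the number of sources and on their non-Gaussianity.

The present study supplies one. We prove that the cross-talk of a source at distance $\delta$ from the Gaussian is at most $m^{C/\delta^2}$ times the HSIC-based contrast, with any fixed bandwidth. From three sources onwards, no bandwidth, kernel or test of pairwise independence improves the order of this exponent. On the examples that show this, $O(m/\delta^2)$ observations nevertheless determine the sources. For a fixed source distribution we find the exact power of $m$, and the exact order of the breakdown point.

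Several ideas are borrowed. Our upper bound uses constant regression and constant conditional variance, as do classical characterisations of the Gaussian [2]. Our lower bound combines the perturbed Gaussians of [6] with the near-normality of typical projections [13] and with moment matching as in [14]. The passage from approximate to exact pairwise independence has a precedent for binary variables in [15].

Section II fixes notation. Section III proves the global error bound, and Section IV its optimality. Section V treats a fixed source distribution, and Section VI derives the consequences for outliers and descent methods.

## II. PRELIMINARIES: ICA, HSIC AND TWO INEQUALITIES

### A. Linear Independent Component Analysis

Let $s_1,\dots,s_m$, $m\ge2$, be independent, with mean zero, unit variance and $\mathbb E s_a^4\le M$. Every unit-norm linear combination of them has fourth moment at most $M+3$. We take whitening to be exact, so the outputs are $y=Us$ with $U\in O(m)$. The rows of $U$ are denoted $u_i$, and the characteristic functions of $s_a$ and $y_i$ are $\varphi_a$ and $f_i$.

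The *cross-talk* of source $a$ is the share of its power that misses its best output:
$$\rho_a(U)=1-\max_i U_{ia}^2,\qquad \rho(U)=\max_a\rho_a(U).$$
Its non-Gaussianity is $\delta_a=\sup_x|\Pr(s_a\le x)-\Phi(x)|$, where $\Phi$ is the standard normal distribution function.

Positive constants $c,C$ may change from line to line, but never depend on $m$ or $U$.

### B. The HSIC-Based Contrast

Write $\operatorname{cov}(A,B)=\mathbb E AB-\mathbb EA\,\mathbb EB$, also for complex variables, and put
$$D_{ij}(t,w)=\operatorname{cov}(e^{\mathrm ity_i},e^{\mathrm iwy_j}).$$
For the Gaussian kernel of bandwidth $\lambda$, let $\gamma=N(0,\lambda^{-2})$. In characteristic function form [16], the population contrast of [6] is
$$H(U)=\sum_{i<j}\|D_{ij}\|^2 .$$
Norms of functions are taken in $L^2(\gamma)$ or $L^2(\gamma\otimes\gamma)$ unless stated otherwise. Permuting rows or changing their signs leaves $H$ unchanged. The same formulae applied to the empirical law of $n$ observations define $\widehat D_{ij}$ and $\widehat H$.

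### C. Two Inequalities

Esseen's smoothing inequality [17, Section XVI.3] gives, for all $T>0$,
$$\delta_a\le\frac1\pi\int_{-T}^T\frac{|\varphi_a(t)-e^{-t^2/2}|}{|t|}\,dt+\frac4T. \tag{1}$$
We also need an inequality of Bessel type.

*Lemma 1:* Let $y$ be any random vector, with contrast $H$, and let $Z$ be square integrable. Then
$$\sum_j\int|\operatorname{cov}(Z,e^{\mathrm iwy_j})|^2\,\gamma(dw)\le(1+\sqrt{2H})\,\mathbb E|Z-\mathbb EZ|^2 .$$

*Proof:* Let $\mathcal T$ map $Z$ to these $m$ functions of $w$. The diagonal blocks of $\mathcal T\mathcal T^*$ are positive and have trace at most one. Its off-diagonal blocks have kernels $D_{jl}(w,-w')$, and together have Hilbert-Schmidt norm $\sqrt{2H}$. Hence $\|\mathcal T\|^2\le1+\sqrt{2H}$. ■

## III. THE HSIC-BASED CONTRAST AWAY FROM INDEPENDENCE

Constants in this section depend only on $M$ and $\lambda$.

***Theorem 1:*** For every $U\in O(m)$ and every source with $\delta_a>0$,
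$$\rho_a(U)\le m^{C/\delta_a^2}\,H(U).$$

No densities are required, and the other sources may be Gaussian. The theorem is a global and quantitative form of the nondegeneracy statement in [6, Lemma 1].

### A. Nearly Separated Sources

*Lemma 2:* If $\rho_a(U)\le e^{-C/\delta_a^2}$, then $H(U)\ge e^{-C/\delta_a^2}\rho_a(U)$.

*Proof:* We may assume $H\le1$ and $\sigma^2:=\rho_a>0$. After permuting rows and changing a sign,
$$y_1=\sqrt{1-\sigma^2}\,s_a+\sigma R,\qquad y_j=x_js_a+V_j\quad(j>1).$$
Here $R$ and the $V_j$ are combinations of the other sources, $R$ has unit variance, and $\sum_{j>1}x_j^2=\sigma^2$. The remainder $Z_t=e^{\mathrm ity_1}-e^{\mathrm its_a}(1+\mathrm it\sigma R)$ satisfies $|Z_t|\le\sigma^2(|ts_a|+t^2R^2)$. By independence,
$$\begin{aligned}D_{1j}(t,w)={}&[\varphi_a(t+x_jw)-\varphi_a(t)\varphi_a(x_jw)]\,\mathbb Ee^{\mathrm iwV_j}\\&+\mathrm it\sigma\varphi_a(t+x_jw)\,\mathbb E[Re^{\mathrm iwV_j}]+\operatorname{cov}(Z_t,e^{\mathrm iwy_j}).\end{aligned}$$
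Since $|\varphi_a'|,|\varphi_a''|\le1$, Taylor expansion gives
$$D_{1j}(t,w)=\varphi_a'(t)\,x_jw\,\mathbb Ee^{\mathrm iwV_j}+t\varphi_a(t)\,\mathrm i\sigma\mathbb E[Re^{\mathrm iwV_j}]+E_j(t,w),$$
where $|E_j|\le x_j^2w^2+\sigma|x_jtw|+|\operatorname{cov}(Z_t,e^{\mathrm iwy_j})|$. By Lemma 1, $\sum_j\|E_j\|^2\le C\sigma^4$.

Let $q=\min_{\beta\in\mathbb C}\|\varphi_a'+\beta t\varphi_a\|\le1$. Project in the variable $t$ onto the orthogonal complement of $t\varphi_a$. As $|\mathbb Ee^{\mathrm iwV_j}|\ge1/2$ for $|w|\le1$, we obtain
$$\sqrt H\ge cq\sigma-C\sigma^2 .$$
It remains to show that $q\ge e^{-C/\delta_a^2}$.

The minimising $\beta$ is bounded, because $\|t\varphi_a\|\ge c$. Therefore $\varphi_a'+\beta t\varphi_a=(\beta-1)t+O(t^2)$ for $|t|\le1$. Integration over $|t|\le h\le1$ gives $|\beta-1|\le C(qh^{-3/2}+h)$, and optimising $h$ gives $|\beta-1|\le Cq^{2/5}$. Thus $\|\varphi_a'+t\varphi_a\|\le Cq^{2/5}$. Integrating $(e^{t^2/2}\varphi_a)'$ and applying Cauchy–Schwarz yields
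$$|\varphi_a(t)-e^{-t^2/2}|\le Cq^{2/5}|t|^{1/2}e^{\lambda^2t^2/4}.$$
The bound on $q$ now follows from (1) with $T=8/\delta_a$. ■

### B. Mixed Sources

We next show that a small contrast forces an unseparated source to be nearly Gaussian at low frequencies. Comparing one output with all the others at once prevents different sources from cancelling.

*Lemma 3:* If $\rho_a>0$, $H\le1$ and $T\ge1$, then
$$|\varphi_a(\xi)-e^{-\xi^2/2}|\le m^2e^{CT^2}H^{1/24}/\rho_a\qquad\text{for }|\xi|\le T/\sqrt m .$$

*Proof:* Choose $i$ with $U_{ia}^2=1-\rho_a\ge1/m$, and fix $j\ne i$. The partial derivatives of $D=D_{ij}$ up to order three are bounded by $C$. Let $d$ be the maximum of $|D|$ on $[-T-1,T+1]\times[-1,1]$. Then $|D|\ge d/2$ on a disc of radius $cd$, so $d^4\le e^{CT^2}H$. Finite differences with step $(d/2)^{1/3}$ show that the first and second derivatives of $D$ at $(t,0)$, $|t|\le T$, are bounded by $Cd^{1/3}\le e^{CT^2}H^{1/12}$.

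Let $T'\le T$ be maximal such that $|f_i|\ge e^{-T^2}$ on $[-T',T']$, and take $t$ in this interval. Each factor $\varphi_b(U_{ib}t)$ of $f_i(t)$ has modulus at least $e^{-T^2}$. With $\psi_b=\log\varphi_b$, define
$$B_b=\psi_b''(U_{ib}t)+1,\qquad \bar B=\sum_bU_{ib}^2B_b=(\log f_i)''(t)+1 .$$
Since $|\psi_b'''|\le C|\varphi_b|^{-3}$, we have
$$|B_b|\le|U_{ib}|\,e^{CT^2}. \tag{2}$$

Near $(t,0)$, with $W=D(t,w)/(f_i(t)f_j(w))$,
$$\sum_b\psi_b(U_{ib}t+U_{jb}w)=\log f_i(t)+\log f_j(w)+\log(1+W).$$
Apply $\partial_t\partial_w$ and $\partial_w^2$ at $w=0$, where $W=0$. With $\varepsilon_1=e^{CT^2}H^{1/12}$, this gives
$$\Big|\sum_bU_{jb}U_{ib}B_b\Big|\le\varepsilon_1,\qquad\Big|\sum_bU_{jb}^2B_b\Big|\le\varepsilon_1 .$$
These inequalities hold for all $j\ne i$. The first bounds the component of the vector $(U_{ib}B_b)_b$ orthogonal to $u_i$, and the second can be summed over $j$. Hence
$$|U_{ib}|\,|B_b-\bar B|\le\sqrt m\,\varepsilon_1,\qquad\Big|\sum_b(1-U_{ib}^2)B_b\Big|\le m\varepsilon_1 . \tag{3}$$

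Put $\varepsilon_2=me^{CT^2}H^{1/24}$, with $C$ large. By (2) and (3), $|B_b|\,|B_b-\bar B|\le\varepsilon_2^2$. Every $B_b$ is therefore within $\varepsilon_2$ of either $0$ or $\bar B$. Moreover, $B_a$ is within $\varepsilon_2$ of $\bar B$, since $U_{ia}^2\ge1/m$. Substitute these values into the sum in (3). The weights are nonnegative and the weight of $a$ is $\rho_a$, so $\rho_a|\bar B|\le2m\varepsilon_2$. Thus
$$|\bar B|,\ |B_a|\le\varepsilon_3:=3m\varepsilon_2/\rho_a .$$

If $\varepsilon_3T^2>1/2$, the lemma is trivial after enlarging $C$. Otherwise, two integrations give $|\log f_i(t)+t^2/2|\le1/4$ on $[-T',T']$. Then $|f_i|>e^{-T^2}$ there, which forces $T'=T$. Integrating the bound on $B_a$ twice gives $|\psi_a(\xi)+\xi^2/2|\le\varepsilon_3T^2/2$ for $|\xi|\le|U_{ia}|T$. The result follows on exponentiating. ■

Positivity of the source distribution allows us to extrapolate from this short frequency interval.

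*Lemma 4:* Let $K\ge1$ be an integer. If $|\varphi_a(\xi)-e^{-\xi^2/2}|\le\varepsilon$ for $|\xi|\le2\sqrt{K/m}$, then
$$\delta_a\le C/\sqrt K+(2m)^K\varepsilon .$$

*Proof:* Put $h=(Km)^{-1/2}$, $z=\sin(hs_a)/h$ and $z'=\sin(h\zeta)/h$, where $\zeta$ is standard normal. Expanding powers of the sine into exponentials gives $|\mathbb Ez^p-\mathbb Ez'^p|\le\varepsilon h^{-p}$ for $p\le2K$. Also $\mathbb Ez'^{2K}\le(2K)!/(2^KK!)$, and $\mathbb E|z-s_a|+\mathbb E|z'-\zeta|\le Ch^2$. Taylor's formula with remainder of order $2K$ therefore gives
$$|\varphi_a(t)-e^{-t^2/2}|\le Ch^2|t|+\varepsilon\sum_{p=1}^{2K}\frac{(|t|/h)^p}{p!}+\frac{2(t^2/2)^K}{K!}.$$
Use (1) with $T=\sqrt K/2$. The three terms contribute at most $C/\sqrt K$, $\varepsilon m^Ke^{K/2}$ and $(e/8)^K$, respectively. ■

### C. The Global Bound and Finite Samples

*Proof of Theorem 1:* We may assume $H\le1$ and $\rho_a>0$. Choose $K\le C/\delta_a^2$ so that the first term in Lemma 4 is at most $\delta_a/2$. Lemma 3 with $T=2\sqrt K$ then gives
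$$\delta_a/2\le(2m)^Km^2e^{CK}H^{1/24}/\rho_a,$$
so $H\ge m^{-C/\delta_a^2}\rho_a^{24}$. This proves the theorem when $\rho_a$ exceeds the threshold in Lemma 2. That lemma covers the remaining case. ■

*Corollary 1:* Any minimiser $\widehat U$ of $\widehat H$ satisfies $\mathbb E\,\rho_a(\widehat U)^{1/2}\le m^{C/\delta_a^2}n^{-1/2}$.

*Proof:* Let $\Delta(R)$ be the largest error of the empirical characteristic function of $s$ on the ball of radius $R$. Composition with a 1-Lipschitz function vanishing at zero at most doubles a Rademacher average [18, Theorem 4.12]. Symmetrising and applying this to $\cos-1$ and $\sin$ gives
$$\mathbb E\Delta(R)\le8R\sqrt{m/n}. \tag{4}$$
For every $U$ we have $|\widehat D_{ij}-D_{ij}|\le3\Delta(\sqrt{t^2+w^2})$. Summing over annuli of unit width gives
$$\mathbb E\sup_U|\widehat H^{1/2}-H^{1/2}|\le Cm^{3/2}n^{-1/2}.$$
Since $H(I)=0$, the value $H(\widehat U)^{1/2}$ is at most twice this supremum. Theorem 1 completes the proof. ■

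## IV. OPTIMALITY AMONG PAIRWISE CRITERIA

The factor in Theorem 1 might appear to be an artefact of the fixed bandwidth. We now show that it is inherent in pairwise independence, and persists for groups of any fixed size $r$. Constants in the next theorem and its proof depend only on $r$.

***Theorem 2:*** Fix $r\ge2$. For every $\delta\in(0,c)$ there is a smooth symmetric density, with unit variance, fourth moment 3 and Kolmogorov distance at least $\delta$ from $\Phi$, with the following property. Let $m>r$ sources have this density, and draw $U$ uniformly from $O(m)$. With probability at least $0.99$:

1. $\rho_a(U)\ge c$ for every $a$, and every $|U_{ia}|\le4m^{-1/4}$;
2. the joint law of any $r$ outputs is within $m^{-c/\delta^2}$ of $N(0,I_r)$;
3. the law of $y$ is within $m^{-c/\delta^2}$ of a law whose coordinates are exactly pairwise independent and standard normal;
4. the law of $y$ is at distance at least $c$ from the product of its marginals.

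All distances in parts 2–4 are in total variation.

Parts 1 and 2 give $\rho_a\ge c$ and $H\le m^{-c/\delta^2}$ for every bandwidth simultaneously, so Theorem 1 is sharp for all $m\ge3$. By part 3, a perturbation of size $m^{-c/\delta^2}$ makes this random rotation a global minimiser of *every* nonnegative contrast that vanishes at pairwise independence.

### A. Construction

We use two lemmas, proved in the appendices. Let $g$ be the standard normal density.

*Lemma 5:* There is an absolute constant $\alpha\in(0,1/4]$ with the following property. For even $K\ge6$, set
$$\Lambda=2\sqrt K,\qquad\chi(\xi)=(\xi/\Lambda)^Ke^{-(\xi^2-\Lambda^2)/8},\qquad\varphi(\xi)=e^{-\xi^2/2}+\alpha\chi(\xi).$$
Then $\varphi$ is the characteristic function of a smooth symmetric density between $g/2$ and $3g/2$. Its moments of order below $K$ are Gaussian, and its Kolmogorov distance from $\Phi$ is at least $c/\Lambda$. Furthermore,
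$$0\le\chi(\xi)\le(2|\xi|/\Lambda)^K,\qquad0\le\varphi(\xi)\le e^{-\operatorname{dist}(\xi,\{0,\pm\Lambda\})^2/8}. \tag{5}$$

*Lemma 6:* Suppose that every bivariate marginal of a density on $\mathbb R^m$ is within $\varepsilon$ of $N(0,I_2)$ in total variation. Then the density is within $4m^3\sqrt\varepsilon$ of one whose bivariate marginals all equal $N(0,I_2)$.

*Proof of Theorem 2:* Use Lemma 5 with $K$ of order $\delta^{-2}$, chosen so that the Kolmogorov distance is at least $\delta$. Since $\delta$ is small, $K$ exceeds any required constant.

For a set $J$ of $r$ rows, let $V_J$ be their span. For a fixed unit vector $z$, the vector $Uz$ is distributed as $\zeta/|\zeta|$ with $\zeta\sim N(0,I_m)$. Hence
$$\Pr\{\operatorname{dist}(z,V_J)\le\omega\}\le\mathbb E\exp\Big(\frac{|\zeta|^2}4-\sum_{i\notin J}\frac{\zeta_i^2}{4\omega^2}\Big)\le2^{m/2}\omega^{m-r}.$$
A union bound over $J$ and over the directions of the nonzero vectors in $\{0,\pm1\}^m$ gives probability at most $9^m\omega^{m-r}$. As $m-r\ge m/(r+1)$, this is below $1/200$ for a suitable $\omega=\omega(r)\in(0,1)$. Outside this event, $\rho_a\ge\omega^2$ for every $a$, and
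$$\operatorname{dist}(\xi,\Lambda\{0,\pm1\}^m)\ge\omega|\xi|\qquad(\xi\in V_J). \tag{6}$$
Also $\mathbb EU_{ia}^8\le105m^{-4}$, so all entries are bounded by $4m^{-1/4}$ except with probability below $1/200$. This proves part 1.

The projection of $s$ onto $V_J$ has characteristic function $\prod_a\varphi(\xi_a)$, $\xi\in V_J$. Put $R=\Lambda m^{1/8}/(8\sqrt r)$. For $|\xi|\le R$ we have $2|\xi_a|/\Lambda\le m^{-1/8}$, so (5) gives
$$\Big|\prod_a\varphi(\xi_a)-e^{-|\xi|^2/2}\Big|\le m^{1-K/8}.$$
For $|\xi|>R$, both terms are at most $e^{-\omega^2|\xi|^2/8}$, by (5) and (6). By Plancherel's theorem, the Lebesgue $L^2$ distance $\varepsilon$ between the two densities satisfies
$$\varepsilon^2\le CR^rm^{2-K/4}+Ce^{-\omega^2R^2/8}\le m^{-cK}.$$
For any $L>0$, Cauchy–Schwarz on the ball of radius $L$ and Chebyshev's inequality outside it bound the total variation distance by $CL^{r/2}\varepsilon+r/L^2$. Optimising $L$ proves part 2. Lemma 6 then gives part 3.

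Finally, the product of the marginals of $y$ is within $m^{1-cK}$ of $N(0,I_m)$. The expectation of $\cos(\Lambda(U^\top y)_1)$ differs from its Gaussian value by $\alpha$. This proves part 4. ■

### B. Validating a Solution by Pairwise Tests

*Corollary 2:* The test that rejects pairwise independence when $\widehat H>100m^2/n$ has level $0.05$. For fixed $U$, it rejects with probability at least $0.95$ once $n\ge m^{C/\delta_a^2}/\rho_a(U)$ for some $a$, where $C=C(M,\lambda)$. Conversely, every level $0.05$ test of pairwise independence rejects the mixtures of Theorem 2 with probability at most $0.05+nm^{-c/\delta^2}$.

*Proof:* Under any law, $\mathbb E\|\widehat D_{ij}-D_{ij}\|^2\le9/n$. Markov's inequality and Theorem 1 give the first two statements. The last follows from part 3 of Theorem 2, applied to each observation. ■

*Remark 1:* These mixtures are statistically easy to separate. By (4), $n=Cm/\delta^2$ observations give $\Delta(\Lambda)\le\alpha/4$ with probability $0.99$. Consider the unit vectors $v$ for which the empirical characteristic function at $\Lambda v$ has modulus at least $\alpha/2$. They include all source directions, and by (5) each lies within $C\delta$ of one, up to sign. This comparison concerns sample size, not running time. □

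## V. THE CONTRAST FOR A FIXED SOURCE DISTRIBUTION

From now on the sources share a non-Gaussian law with $\mathbb Ee^{x|s_1|}<\infty$ for some $x>0$. Constants may depend on this law and on $\lambda$. Let $\varphi$ be the characteristic function and $\kappa_v$ the cumulants, so that $|\kappa_v|\le v!\,C^v$. Let $k\ge3$ be the least order with $\kappa_k\ne0$, and put $\ell=\lceil k/2\rceil$.

***Theorem 3:*** For all $m\ge2$,
$$c\,m^{4-2\ell}\le\inf_{U:\,\rho(U)>0}\frac{H(U)}{\rho(U)}\le C\,m^{4-2\ell}.$$

In particular, the infimum stays bounded away from zero as $m$ grows exactly when $\kappa_3\ne0$ or $\kappa_4\ne0$.

### A. Comparison with a Cumulant Contrast

For $p,q\ge1$, let $G_{pq}$ be the array with entries $G_{pq}^{ij}=\sum_aU_{ia}^pU_{ja}^q$, $i\ne j$. Write $|G_{pq}|$ for its Euclidean norm. Every entry has modulus at most one. On a fixed neighbourhood of the origin,
$$D_{ij}=f_i(t)f_j(w)(e^{L_{ij}}-1),\qquad L_{ij}=\sum_{p,q\ge1}\kappa_{p+q}G_{pq}^{ij}\frac{(\mathrm it)^p(\mathrm iw)^q}{p!\,q!}, \tag{7}$$
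where $G_{11}=0$. The next lemma rests on the fact that finitely many of these arrays control all the others, uniformly in $m$.

*Lemma 7:* $H(U)\ge c\,(|G_{k-1,1}|^2+|G_{k-2,2}|^2)$ for every $U\in O(m)$.

*Proof:* Some even cumulant of order at least four is nonzero. Otherwise $s_1-s_2$ would be Gaussian, and hence so would $s_1$, by Cramér's decomposition theorem [17, Section XV.8]. Let $k_e$ be the least such order. Let $k_o$ be the least odd order of a nonzero cumulant, if there is one. Let $N$ be the larger of the orders so defined, and set
$$Q=\sum_{p+q\le N}\kappa_{p+q}^2|G_{pq}|^2 .$$
It suffices to prove $H\ge cQ$ when $Q>0$.

We claim that $|G_{pq}|\le Cv\sqrt Q$ whenever $v=p+q>N$ and $\kappa_v\ne0$. For $p,q\ge2$, this follows from
$$|x|^p|z|^q\le x^{k_e-2}z^2+x^2z^{k_e-2}\qquad(|x|,|z|\le1).$$
For $q=1$, let $Z_i$ take the value $U_{ia}$ with probability $U_{ia}^2$. Parseval's identity gives
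$$\sum_{j\ne i}(G_{v-1,1}^{ij})^2=\operatorname{Var}(Z_i^{v-2}). \tag{8}$$
Take $k'\in\{k_e,k_o\}$ with the parity of $v$. On $[-1,1]$, the power $z^{v-2}$ is a $v$-Lipschitz function of $z^{k'-2}$. Thus $|G_{v-1,1}|\le v|G_{k'-1,1}|$. The case $p=1$ is symmetric, and the claim follows.

Consequently, the array $L=(L_{ij})$ is holomorphic, with norm at most $C\sqrt Q$, on a fixed bidisc $|t|,|w|<2t_0$. One of its Taylor coefficients of order at most $N$ has norm at least $c\sqrt Q$. Project $L/\sqrt Q$ onto the direction of that coefficient. The result is a scalar holomorphic function bounded by $C$, with a coefficient of order at most $N$ and modulus at least $c$.

By Montel's theorem, such functions form a compact family. None vanishes identically on the real square $[-t_0,t_0]^2$, so their $L^2$ norms there have a positive lower bound. For $t_0$ small, (7) gives $|D_{ij}|\ge|L_{ij}|/8$ on this square. Hence $H\ge cQ$. ■

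Put $\sigma_i^2=1-\max_aU_{ia}^2$, and call row $i$ *separated* if $\sigma_i^2\le1/4$. Distinct separated rows have distinct dominant columns. Let $S$ be the set of separated rows, and let $\tau=\sum_{i\in S}\sigma_i^2$.

In a separated row, one entry has modulus at least $\sqrt3/2$ and all the others have modulus at most $1/2$. Hence $\operatorname{Var}(Z_i^{k-2})\ge c\sigma_i^2$. By (8) and Lemma 7,
$$H(U)\ge c\tau. \tag{9}$$

### B. The Exact Order

*Proof of Theorem 3:* We begin with the lower bound. If all rows are separated, then $\rho\le\tau$ and (9) suffices. It also suffices if $\tau\ge2^{-k}m^{4-2\ell}/20$. Assume that neither holds.

Let $J$ be the set of unseparated rows, and let $A$ be the set of columns not dominant in a separated row. Then $|A|=|J|\ge1$.

Suppose $k$ is even. The sum $\sum_{j\ne i}G_{22}^{ij}=1-\sum_aU_{ia}^4$ lies between $\sigma_i^2$ and $2\sigma_i^2$. Therefore
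$$\sum_{i,j\in J,\ i\ne j}G_{22}^{ij}\ge|J|/4-2\tau\ge|J|/8 .$$
Jensen's inequality gives $G_{k-2,2}^{ij}\ge(G_{22}^{ij})^{(k-2)/2}$. A second application gives
$$|G_{k-2,2}|^2\ge|J|^2(8|J|)^{2-k}\ge cm^{4-k}.$$

Suppose instead that $k$ is odd. For $i\in J$, define
$$z_i=\sum_aU_{ia}^k,\qquad b_i=\sum_{a\in A}U_{ia}^{k-1},\qquad E_i=(U_{ia}^{k-1})_a-z_iu_i .$$
By Parseval's identity, $\sum_{i\in J}|E_i|^2\le|G_{k-1,1}|^2$. Since the columns have unit norm, $\sum_{a\notin A}U_{ia}^2\le\tau$. Jensen's inequality thus gives $b_i\ge2^{-k}m^{(3-k)/2}\ge20\tau$. It follows that
$$|z_i|\le\tfrac{\sqrt3}2b_i+\tau\le0.92\,b_i .$$
The rows are orthonormal, so $\sum_{i\in J}|\langle u_i,1_A\rangle|\le|J|$. Hence
$$0.08\,|J|\le\sum_{i\in J}\frac{\langle E_i,1_A\rangle}{b_i}\le2^km^{(k-3)/2}\,|J|\,|G_{k-1,1}| ,$$
and $|G_{k-1,1}|^2\ge cm^{3-k}$. For either parity, Lemma 7 now gives $H\ge cm^{4-2\ell}$.

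For the upper bound, we use the inequality
$$\Big|\prod_a\varphi(\xi_a)-e^{-|\xi|^2/2}\Big|\le C\Big(\Big|\sum_a\xi_a^k\Big|+\sum_a\xi_a^{2\ell}\Big),\qquad\xi\in\mathbb R^m. \tag{10}$$
If all $|\xi_a|\le t_0$, it follows by expanding $\log\varphi$, since the exponential is 1-Lipschitz on the left half-plane. Otherwise its right side is at least 2 for large $C$.

For uniform $U$, the vector $\xi=tu_i+wu_j$ is uniform on a sphere. Thus $\mathbb E(\sum_a\xi_a^{2\ell})^2\le C|\xi|^{4\ell}m^{2-2\ell}$. For odd $k$, sign symmetry removes the cross terms, so $\mathbb E(\sum_a\xi_a^k)^2\le C|\xi|^{2k}m^{2-2\ell}$. Applying (10) to the joint and both marginal characteristic functions of each pair gives
$$\mathbb E_UH(U)\le Cm^{4-2\ell}. \tag{11}$$
Finally, $\mathbb E(1-\rho_1)^2\le\mathbb E\sum_iU_{i1}^4=3/(m+2)\le3/4$. Hence $\mathbb E\rho\ge1/8$, which together with (11) proves the upper bound. ■

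## VI. OUTLIERS AND DESCENT METHODS

### A. Resistance to Outliers

Keep the assumptions of Section V and hold the whitening fixed. Replace the law $P$ of $s$ by $(1-\eta)P+\eta P_{\rm out}$, and denote the resulting contrast by $H_\eta$. The next theorem shows that its breakdown point is of order $m^{1-\ell}$, which is never more than $1/m$.

***Theorem 4:***

1. For any $P_{\rm out}$, every global minimiser of $H_\eta$ satisfies $\rho(U)\le C(\eta m^{\ell-1})^2$.
2. Let $P_{\rm out}=N(0,I_m)$ and $\eta=\theta m^{1-\ell}$, where $1\le\theta\le\sqrt m/2$. Every global minimiser of $H_\eta$ has at most $Cm/\theta$ separated rows.

*Proof:* Contamination changes each $D_{ij}$ by at most $6\eta$ pointwise, so
$$|H_\eta^{1/2}-H^{1/2}|\le5\eta m. \tag{12}$$
A minimiser therefore has $H^{1/2}\le10\eta m$, and part 1 follows from Theorem 3.

For part 2, Gaussian contamination multiplies the left side of (10) by $1-\eta$. Thus (11) also holds for $H_\eta$, and any minimiser $U$ has $H_\eta(U)\le Cm^{4-2\ell}$. Change signs so that the dominant entries of its separated rows are positive, and put $d_i=f_i-e^{-t^2/2}$. For $i\in S$ and small $t$,
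$$d_i(t)=\kappa_kz_i\frac{(\mathrm it)^k}{k!}\,(1+O(|t|)),\qquad z_i=\sum_aU_{ia}^k\ge(\tfrac34)^{k/2}-(\tfrac14)^{k/2}. \tag{13}$$
In particular, $\|d_i\|\ge c$.

Apply Lemma 1 with $Z$ the indicator of an uncontaminated observation. Its covariance with $e^{\mathrm iwy_i}$ is $\eta(1-\eta)d_i(w)$, so
$$\eta(1-\eta)\sum_i\|d_i\|^2\le1+\sqrt{2H_\eta}\le C .$$
Hence $|S|\le C/\eta$, which settles the case $\ell=2$.

Now let $\ell\ge3$. Take distinct $i,j\in S$, with dominant columns $a,b$, and put $\sigma^2=\sigma_i^2+\sigma_j^2$. Separating the columns $a$ and $b$ from the rest gives
$$G_{pq}^{ij}=1_{\{q=1\}}U_{ja}+1_{\{p=1\}}U_{ib}+O((p+q)\sigma^2).$$
Since $G_{11}=0$, we have $U_{ja}+U_{ib}=O(\sigma^2)$. On a small fixed square, it follows that $L_{ij}=O(\sigma)$ and $L_{ij}(t,w)+L_{ij}(w,t)=O(\sigma^2)$. Both $f_i$ and $f_j$ equal $\varphi+O(\sigma)$ there, so (7) gives
$$D_{ij}(t,w)+D_{ij}(w,t)=O(\sigma^2).$$

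The contaminated covariance is
$$D^\eta_{ij}(t,w)=(1-\eta)D_{ij}(t,w)+\eta(1-\eta)d_i(t)d_j(w).$$
By (13), the symmetric part of $d_i(t)d_j(w)$ has modulus at least $c|tw|^k$ on a small square. Therefore $\|D_{ij}^\eta\|\ge c\eta-C(\sigma_i^2+\sigma_j^2)$. Summing over pairs in $S$ and using Cauchy–Schwarz yields
$$\eta(|S|-1)\le C(H_\eta^{1/2}+\tau).$$
By (9) and (12), $\tau\le C(H_\eta+\eta^2m^2)$. We conclude that
$$|S|\le1+C(m/\theta+\theta m^{3-\ell})\le Cm/\theta .\qquad■$$

*Remark 2:* The outliers in part 2 preserve the covariance and only multiply the cumulant tensor of order $k$ by $1-\eta$. A method that diagonalises this tensor is unaffected by them at the population level. The pairwise contrast fails because the outliers make every two separated outputs slightly dependent, and mixing the sources conceals that dependence. □

### B. Descent from a Random Start

*Corollary 3:* Suppose $\kappa_3=\kappa_4=0$, and draw $U_0$ uniformly from $O(m)$. With probability at least $1-2m^2e^{-cm^{1/3}}$, no continuous path from $U_0$ along which $H$ is nonincreasing reaches a matrix with even one separated row.

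*Proof:* Let $\nu$ be the largest modulus of an entry of $U_0$. Since $k\ge5$, inequality (10) gives $H(U_0)\le Cm^2\nu^6$. By (9), $H\ge c_1$ wherever some $\sigma_i^2$ equals $1/4$, for a constant $c_1>0$.

If $\nu\le c_2m^{-1/3}$ with $c_2$ small, then $U_0$ has no separated row and $H(U_0)<c_1$. No $\sigma_i^2$ can then reach $1/4$ along the path. The probability estimate follows from the spherical tail bound $\Pr(|U_{ia}|>x)\le2e^{-mx^2/2}$. ■

## VII. CONCLUSION

Comon's theorem is stable with factor $m^{\Theta(1/\delta^2)}$ in the worst case over sources. HSIC with a fixed Gaussian kernel attains this factor, and with three or more sources no choice of bandwidth improves the order of the exponent. For a fixed light-tailed source distribution, the first non-Gaussian cumulant determines both the stability of the contrast and its breakdown point. Sources with zero skewness and zero excess kurtosis are a principal motivation for kernel ICA, and they are exactly those for which stability deteriorates as the number of sources grows.

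Some questions remain. We have not matched the constants in the exponents of Theorems 1 and 2, and Sections V and VI assume identically distributed sources. The finite-sample lower bound concerns tests of pairwise independence. It does not cover the minimiser of the biased empirical contrast, whose bias carries information about the marginals. Finally, Corollary 3 concerns continuous descent and does not cover the undamped Newton-like steps of FastKICA, whose success from random starts in [6] remains unexplained.

## APPENDIX A
## THE PERTURBED GAUSSIAN DENSITY

We prove Lemma 5. On $(0,\infty)$, the function $\log\chi$ attains its maximum value zero at $\Lambda$, and its second derivative is at most $-1/4$. Thus
$$\chi(\xi)\le e^{-(|\xi|-\Lambda)^2/8}. \tag{14}$$
The first bound in (5)-follows from $e^{\Lambda^2/8}=e^{K/2}\le2^K$.

Let $\check\chi$ be the inverse Fourier transform of $\chi$. For real $v$,
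$$|\chi(\xi-\mathrm iv)|=e^{v^2/4}\,\chi\big(\sqrt{\xi^2+v^2}\big).$$
Also $|\sqrt{\xi^2+v^2}-\Lambda|\ge\operatorname{dist}(|\xi|,[\Lambda-|v|,\Lambda])$. Shifting the contour of integration with $v=2x$ and using (14) gives
$$|\check\chi(x)|\le C(1+|x|)e^{-x^2},$$
with $C$ absolute. For a small absolute $\alpha$, we therefore have $|\alpha\check\chi|\le g/2$. Since $\chi$ vanishes to order $K$ at zero, $p=g+\alpha\check\chi$ is a density with the stated moments.

We have $\int e^{\mathrm i\Lambda x}(p-g)\,dx=\alpha$. For a suitable absolute $R$, the region $|x|>R$ contributes at most $\alpha/2$. Integration by parts bounds the remaining contribution by $2+2R\Lambda$ times the Kolmogorov distance. That distance is thus at least $c/\Lambda$.

It remains to prove the second bound in (5). Let $d=\operatorname{dist}(\xi,\{0,\pm\Lambda\})$. For $|\xi|\ge1$, inequality (14) gives $\varphi(\xi)\le(e^{-3/8}+1/4)e^{-d^2/8}\le e^{-d^2/8}$. For $|\xi|\le1$, we have $d=|\xi|$ and
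$$\alpha\chi(\xi)\le\xi^2/24\le e^{-\xi^2/8}-e^{-\xi^2/2}.\qquad■$$

## APPENDIX B
## FROM APPROXIMATE TO EXACT PAIRWISE INDEPENDENCE

We prove Lemma 6. All densities and integrals are taken relative to $N(0,I_m)$, and subscripts denote marginals. Let $F$ be the given density and put $\beta=m\sqrt\varepsilon$. We may assume $0<\beta<1$.

First remove the excess mass by setting
$$F'=F\,\min\Big(1,\ \min_{i<j}1/F_{ij}\Big).$$
The bivariate marginals of $F'$ are at most one. The mass removed is at most $\sum_{i<j}\int(F_{ij}-1)_+\le\beta^2$. By Markov's inequality, the set $\{1-F_i'>\beta\}$ is contained in a set $A_i\subset\mathbb R$ of Gaussian measure exactly $\beta$.

Next, for each $i$ in turn, average over $y_i\in A_i$, leaving the values at $y_i\notin A_i$ unchanged. Call the result $F''$. These operations commute with marginalisation, so
$$e_{ij}:=1-F''_{ij}\ge0,\qquad0\le e_i:=1-F_i''\le\beta .$$
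They alter $F'$ only where some $y_i\in A_i$. Hence $\int|F''-F'|\le2m\beta$.

Finally, define the nonnegative function
$$G=\sum_{i<j}e_{ij}(y_i,y_j)+(m-2)\sum_i\big(\beta-e_i(y_i)\big).$$
Integrating $e_{ij}$ over $y_j$ gives $e_i$. The univariate terms therefore cancel in each bivariate marginal of $G$, leaving $G_{ij}=e_{ij}+\text{const}$. Thus $F''+G$ has constant bivariate marginals.

Since $\int G\le2m^2\beta$, we have $\int|F''+G-F|\le4m^2\beta$. Normalising $F''+G$ at most doubles this bound, and total variation is half the $L^1$ distance. ■
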